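# A Short Optimality Proof for Multi-Path Routing and Bandwidth Allocation under Utility Max-Min Fairness

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chou and Lin gave a water-filling algorithm that chooses rates and multi-path routes together. Their main theorem states that its output is utility max-min fair with respect to all routings. This paper gives a short, self-contained proof, for arbitrarily splittable flows, continuous strictly increasing utilities, and exactly solved steps. The proof rests on one lemma: under any feasible change to the output, one of the worst-off commodities affected loses bandwidth. The lemma follows from inspecting a single iteration. It yields max-min fairness, lexicographic optimality and uniqueness, with no need to construct an optimum first or to prove the two notions of optimality equivalent.**

## I. Introduction

A network operator must divide limited link capacity among competing flows. Utility max-min fairness [3] asks for a division in which no flow can gain except at the expense of a flow whose utility is no higher. When routes are fixed, water-filling [2] finds such a division, and a bottleneck link explains why each flow can receive no more.

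When routes are variable, a full link no longer settles the matter, since traffic may be moved elsewhere. Chou and Lin [1] therefore replace the bottleneck by a feasibility test over all routings. Their main result, Theorem 1 of [1], is that the resulting algorithm OPT_MP_UMMF returns an optimal allocation. They define optimality in two ways, by a lexicographic order and by the absence of an unfair trade-off, and treat the two as equivalent.

The usual complete proof of such a theorem has three stages. It shows that a lexicographic optimum exists, that this optimum is fair, and that the iterations recover it level by level. This paper replaces all three by one comparison. Given any competitor to the output, we go to the first iteration that fixes a rate on which the two disagree. The test performed in that iteration already defeats the competitor.

The contributions, for splittable flows and continuous strictly increasing utilities, are as follows. First, we prove the comparison lemma in one paragraph. Second, we deduce the theorem of [1] under both of its definitions, together with uniqueness. Finally, we include the standard termination argument, so that no outside result is needed. The separate approximation algorithm of [1] is not treated.

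Section II discusses earlier work, and Section III fixes the model. Section IV gives an example and the definitions. Section V contains the algorithm and the proofs. Section VI compares the argument with earlier ones, and Section VII concludes.

## II. Related Work

Water-filling on fixed routes is classical [2]. Cao and Zegura [3] extended it to utilities, and Allalouf and Shavitt [4] treated weighted fairness with variable multi-path routes. Outside networking, the method of raising a common level and freezing the blocked objectives has been found many times; see [5] for references and [6] for early work on lexicographic max-min optimization. Network versions are surveyed in [7], [8].

The closest general result is that of Radunović and Le Boudec [9]. They prove that a max-min fair vector exists on a class of sets that includes the compact convex ones, and that their Max-min Programming algorithm finds it when it exists. Related settings contain further proofs of the individual stages. Abernethy, Schapire and Syed [10, Theorems 1 and 2] prove existence and uniqueness of the lexicographic optimum on a compact convex set. García-Soriano and Bonchi [11, Theorem 1] prove that the two notions of optimality agree for distributions over solutions. Bei, Lu and Suksompong [12] verify a freezing algorithm by matching it to the optimum one iteration at a time.

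The ingredients used below are known. Comparing two vectors only on the coordinates where they differ is the *discrimin* order. Dubois and Fortemps [13] study it together with the lexicographic order and show that the two have the same unique optimum for convex problems. Moving along a segment toward a competitor is the usual way to use convexity here, as in [9], [10]. The averaging argument for termination is also standard (cf. [7], [8]). What this paper contributes is the shortcut of applying the segment step directly to the algorithm's output, at the first iteration where it disagrees with the competitor.

## III. Background

The network is a finite directed graph in which link $\ell$ has a finite capacity $c(\ell)\ge 0$. There are $n$ commodities, and commodity $i$ travels from $s_i$ to $t_i\ne s_i$. Inequalities between vectors are coordinatewise.

### A. Utility Functions

Commodity $i$ has a continuous, strictly increasing utility function $\phi_i$ on $[0,\infty)$. No concavity is assumed. Continuity is implicit in [1], where utilities are inverted at arbitrary levels; Remark 1 explains what holds without it.

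The example in [1] has a commodity with positive utility at rate zero. To cover such cases, let $\phi_i^{-1}(t)$ be the least rate $x\ge0$ with $\phi_i(x)\ge t$, or $\infty$ if there is none. This is the ordinary inverse on the range of $\phi_i$, and it is zero below that range.

### B. Multi-Path Routing

***Definition** 1 (Feasible allocation):* A rate vector $x\ge0$ is *feasible* if there are nonnegative flows $f_i$ of value $x_i$ from $s_i$ to $t_i$ such that $\sum_i f_i(\ell)\le c(\ell)$ on every link. The set of feasible vectors is denoted by $P$.

Only three properties of $P$, which contains $0$, will be used:

- It is *convex*, since routings can be averaged.
- It is *down-closed*: $0\le x'\le x\in P$ implies $x'\in P$, since each flow can be scaled down.
- It is *compact*, being a linear image of the closed and bounded set of admissible flows.

## IV. Multi-Path Utility Max-Min Allocation

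### A. Motivation

An example shows where the difficulty lies. Take a link $A\to C$ of capacity 1 and links $A\to B$ and $B\to C$ of capacity 2. Commodity 1 travels from $A$ to $C$, commodity 2 travels from $B$ to $C$, and both have the same utility function.

Suppose that each commodity must choose a single path. Water-filling first reaches the rates $(1,1)$. No routing gives commodity 1 more while commodity 2 keeps rate 1, so commodity 1 is frozen. Commodity 2 then rises, and the result is $(1,2)$. However, $(2,0)$ is also feasible. It benefits commodity 1 and harms only the better-off commodity 2, so $(1,2)$ is not fair.

The test missed this change because it pushes commodity 2 *below the water level*, which the test never tries. A proof of fairness must account for such changes, and must use splitting to do so. With splitting, a small fraction of any feasible change is again feasible, and a small enough fraction keeps the better-off commodities above the water level. In the example, splitting leads to the fair rates $(3/2,3/2)$.

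### B. Definitions

***Definition** 2 (Fair allocation):* A vector $r\in P$ is *fair* if, whenever $y\in P$ and $y_i>r_i$, some $j$ satisfies $y_j<r_j$ and $\phi_j(r_j)\le\phi_i(r_i)$. It is *locally fair* if, for some routing that carries $r$, this holds for all $y$ carried with the same splitting fractions.

***Definition** 3 (Utility order):* Write $r>_u y$ if the list of utilities $\phi_k(r_k)$, sorted increasingly, is lexicographically greater than the sorted list of utilities $\phi_k(y_k)$.

***Definition** 4 (Optimal allocation):* A vector is *optimal* if it is fair and is also the largest locally fair vector under $>_u$.

Definition 4 requires both of the conditions given in [1, Definition 8], so their equivalence is not assumed. A fair vector is clearly locally fair.

## V. Optimal Multi-Path Utility Max-Min

### A. The Algorithm OPT_MP_UMMF

The algorithm of [1] keeps a set $U$ of unsaturated commodities, initially all of them, and a final rate $r_k$ for each $k\notin U$. It repeats the following steps until $U$ is empty, and then returns $r$.

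**Step 1:** For a level $t$, let $d(t)$ give rate $\phi_k^{-1}(t)$ to each $k\in U$ and rate $r_k$ to each $k\notin U$. Find the largest level $\mu$ with $d(\mu)\in P$, and put $d=d(\mu)$.

**Step 2:** Declare $i\in U$ *saturated* if there is no $\tau>0$ for which $d$ remains feasible when $d_i$ is replaced by $\phi_i^{-1}(\mu+\tau)$.

**Step 3:** For each saturated $i$, set $r_i=d_i$ and remove $i$ from $U$.

Step 2 is the test as described in words in [1]. The condition printed there as $\tau<0$ should read $\tau\le0$, since $\tau=0$ is always feasible.

### B. Optimality

Let $r$ be the returned vector. Every iteration, with its data $U,\mu,d$, has three immediate properties.

**(a)** *Each $k\in U$ has $\phi_k(d_k)\ge\mu$, with equality if $d_k>0$.* This follows from the definition of $\phi_k^{-1}$ and continuity.

**(b)** *$d\le r$, and $r\in P$.* Step 3 changes no rate, so the level $\mu$ is still feasible in the next iteration, where it gives the same vector $d$. Hence the levels, and with them the vectors $d$, never decrease. The last of these vectors is $r$.

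**(c)** *If $i$ is saturated in this iteration, every $z\in P$ with $z\ge d$ has $z_i=r_i$.* Otherwise $z_i>r_i=d_i$. Lowering the other coordinates of $z$ to those of $d$ would then give a feasible vector in Step 2, with $\tau=\phi_i(z_i)-\mu>0$.

***Lemma** 1:* Let $y\in P$ differ from $r$, and let $D=\{k: y_k\ne r_k\}$. Then some $j$ satisfies

$$y_j<r_j\qquad\text{and}\qquad \phi_j(r_j)\le\phi_k(r_k)\ \text{ for all }k\in D. \tag{1}$$

*Proof:* Consider the first iteration that saturates a member $i$ of $D$, so that $D\subseteq U$. Choose $z=r+\lambda(y-r)$ with $0<\lambda\le1$ so small that $z_k>d_k$ whenever $r_k>d_k$. Since $z\in P$ and $z_i\ne r_i$, property (c) gives a $j$ with $z_j<d_j$. By (b) and the choice of $\lambda$, this forces $r_j=d_j$. Thus $z_j<r_j$, and so $y_j<r_j$. In particular $j\in U$ and $d_j>0$, so (a) and (b) give $\phi_j(r_j)=\mu\le\phi_k(d_k)\le\phi_k(r_k)$ for every $k\in D$. ∎

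***Theorem** 1 (Chou and Lin):* For splittable flows and continuous strictly increasing utilities, the vector $r$ returned by OPT_MP_UMMF is optimal. Moreover, $r>_u y$ for every other feasible $y$, and $r$ is the only fair vector.

*Proof:* Let $y\in P$ differ from $r$, and take $D$ and $j$ from Lemma 1.

*Fairness.* If $y_i>r_i$, then $i\in D$, so (1) is exactly what Definition 2 requires.

*Order.* Put $\sigma=\min_{k\in D}\phi_k(y_k)$. By (1), $\sigma\le\phi_j(y_j)<\phi_k(r_k)$ for all $k\in D$. The two utility lists agree outside $D$. They therefore have the same entries below $\sigma$, while $\sigma$ itself occurs more often for $y$ than for $r$. Hence $r>_u y$.

*Uniqueness.* Passing from $y$ to $r$ raises $j$, and each $k$ that it lowers has $\phi_k(y_k)>\phi_k(r_k)\ge\phi_j(r_j)>\phi_j(y_j)$. So $y$ is not fair. ∎

### C. Termination

Theorem 1 concerns the returned vector. The following standard argument shows that there always is one.

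***Theorem** 2:* Under the same assumptions, the maximum in Step 1 always exists, and the algorithm stops within $n$ iterations.

*Proof:* Let $Q=\{x\in P: x_k=r_k\text{ for }k\notin U\}$. This set is compact and convex. It contains $0$ in the first iteration and the preceding vector $d$ in later ones. As $P$ is down-closed, $d(t)\in P$ exactly when some $x\in Q$ has $\phi_k(x_k)\ge t$ for all $k\in U$. Therefore

$$\mu=\max_{x\in Q}\ \min_{k\in U}\phi_k(x_k), \tag{2}$$

and the maximum exists by continuity.

Suppose that an iteration saturates no commodity. Step 2 then gives, for each $i\in U$, a vector $x^i\in Q$ with $x^i\ge d$ and $\phi_i(x^i_i)>\mu$. Let $w\in Q$ be their average. For each $i\in U$, either $w_i>d_i$ or $w_i=d_i=x^i_i$. In both cases $\phi_i(w_i)>\mu$, contradicting (2). So every iteration removes a commodity from $U$. ∎

***Remark** 1:* Suppose the utilities are strictly increasing but discontinuous, and Steps 1 and 2 range only over levels at which the ordinary inverses exist. The algorithm may then fail to return. Whenever it does return, (a) holds with equality and (b) and (c) hold as before, so the conclusions of Theorem 1 remain valid.

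***Remark** 2:* The proofs apply to any nonempty compact, convex, down-closed set $P$ of rates. They therefore also cover prescribed path sets and upper limits on rates.

## VI. Evaluation

This section compares the proof with the two earlier routes to Theorem 1.

### A. The Original Argument

The proof in [1] is brief and, like ours, inspects a saturation test. It addresses only the trade-off form of optimality, and the passage to the utility order is asserted in the definition. It also infers from a failed test that lowering better-off commodities cannot help, without invoking convexity. Section IV-A shows that this inference needs a further step, because it is false for unsplittable flows.

The proof above supplies that step by the choice of $z$. It also drops the step in [1] that recovers the order of the iterations from the final utilities. By working with the first affected commodity rather than a commodity that gains, it obtains both forms of optimality from the same inequality.

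### B. Arguments That Start from an Optimum

The complete proofs known to us use the stages described in Section II. Table I shows what becomes of each.

TABLE I. STAGES OF A COMPLETE PROOF.

| Stage | Earlier treatment | Here |
|---|---|---|
| An optimum exists | Successive maximization over compact sets [9], [10] | Not needed in advance |
| The lexicographic optimum is fair and unique | Separate convexity arguments [9], [10], [11] | Read off from (1) |
| The algorithm finds that optimum | Matching each iteration to the optimum [9], [12] | One iteration is inspected |
| The algorithm stops | Averaging or duality [7], [8] | Averaging |

The saving is that the algorithm is never compared with a separately constructed optimum. Existence of a fair allocation, and the equivalence of the two definitions in [1], become consequences of Theorems 1 and 2.

## VII. Conclusion

For splittable flows with continuous strictly increasing utilities, the optimality of OPT_MP_UMMF reduces to one fact: any feasible change to its output harms one of the worst-off commodities that it affects. This fact follows from one saturation test and one small step along a segment. Fairness, lexicographic optimality and uniqueness each follow from it in a few lines.
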